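\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem*{Aone}{Assumption 1}
\newtheorem*{Atwoa}{Assumption 2.a}
\newtheorem*{Atwob}{Assumption 2.b}
\newtheorem*{Athree}{Assumption 3}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\piD}{\pi_{\mathsf{D}}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eSN}{\varepsilon_{\mathrm{SN}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{On diffusion-based generative models with nonsmooth data:\\
The log-concave case and the sharp order $3/4$}
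\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine the worst-case Wasserstein-2 error of the constant-step Euler--Maruyama diffusion sampler for strongly log-concave data, with no smoothness assumption on the density or on the learned score. In dimension $M$, with step size $\gamma$ and data covariance at least $\lambda I_M$, the discretisation error is of order $\sqrt{M}\lambda^{-1/4}\gamma^{3/4}$. For $\gamma\le\lambda$, a lower bound valid for every score network matches this in all three parameters. Earlier bounds for this class have order $1/2$ in $\gamma$. The error of early stopping at time $\epsilon$ likewise improves from $\sqrt{M\epsilon}$ to the sharp $\sqrt{M}\epsilon^{3/4}$. The same orders hold for weakly log-concave data and, with the ancestral sampler, for all centred log-concave data. On graded grids, order one sets in at grading exponent $1/4$, where earlier work required $1/2$. The main tool is a new inequality: an isotropic log-concave distribution, noised for time $t\le 1$, has Fisher information at most $CM/\sqrt{t}$, with $C$ universal.
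\end{abstract}

\section{Introduction}

Score-based generative models \cite{Ho,Song} add noise to the data along a forward diffusion and produce samples by simulating its time reversal with a learned score. Their error has four sources: stopping the reverse process early, starting it from a Gaussian, approximating the score, and discretising time.

Bruno, Zhang, Lim, Akyildiz and Sabanis \cite[Theorem 10]{BZLAS} bounded all four for strongly log-concave data $\piD$ on $\R^M$, without assuming that the score is Lipschitz. For the Euler--Maruyama scheme with constant step $\gamma$, horizon $T$, early stopping time $\epsilon$ and squared score error $\eSN$, their bound on the Wasserstein-2 error is
\begin{equation}\label{eq:source}
C_1\sqrt{\epsilon}+C_2e^{-2\widehat L_{\mathrm{MO}}(T-\epsilon)-\epsilon}
+C_3(T,\epsilon)\sqrt{\eSN}+C_4(T,\epsilon)\gamma^{\alpha}.
\end{equation}
Here $\widehat L_{\mathrm{MO}}$ is a strong log-concavity constant, $\alpha\in[1/2,1]$ is the H\"older exponent of the network in time, and $C_1,C_2=O(\sqrt M)$. The constant $C_4$ is linear in $M$ and grows at least exponentially with $T$ and with the Lipschitz constant of the network.

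Later work reached order one with a factor $\sqrt M$ in two situations: when the Hessian of $-\log\piD$ is bounded above \cite{Koike,ZPW}, or when the grid is strongly refined near the data \cite{AVD,Koike,Ste}. Neither covers the setting of \cite{BZLAS}, where the step is constant and the density may jump, as it does under a convex constraint. There the best bound we know is of order $\sqrt{M\gamma}$. The obstacle is the Fisher information of the noised data at time $t$, for which those analyses have only the general estimate $O(M/t)$.

We show that this Fisher information is $O(M/\sqrt t)$ whenever the covariance of the data is bounded below (Theorem \ref{thm:fisher}). For one fixed density with a jump, the order $t^{-1/2}$ is a boundary-layer calculation. The difficulty is to obtain it uniformly over the class, with linear dependence on $M$. For isotropic log-concave data, such an estimate implies the slicing theorem. From it we derive the bound
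\[
C\big(\sqrt M\,\epsilon^{3/4}+\sqrt M\,e^{-2T}+\sqrt{\eSN}+\sqrt M\,\gamma^{3/4}\big)
\]
for data with $\E|X_0|^2=O(M)$ (Theorem \ref{thm:main}). The constant $C$ depends on neither $M$, $T$ nor the network, and $\epsilon=0$ is allowed. A Gaussian restricted to an orthant shows that both exponents $3/4$ are exact (Theorem \ref{thm:example}).

\textit{Notation.} The law of a random vector $\xi$ is $\law(\xi)$, and $\|\xi\|_2=(\E|\xi|^2)^{1/2}$. The distance $W_2(\mu,\nu)$ is the infimum of $\|\xi-\xi'\|_2$ over $\xi\sim\mu$ and $\xi'\sim\nu$. We identify a measure with its density and write $\pi_\infty=\mathcal N(0,I_M)$. Symmetric matrices are ordered by $\preceq$, and $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. A measure $\mu$ has Poincar\'e constant at most $\Lambda$ if $\Var_\mu f\le\Lambda\E_\mu|\nabla f|^2$ for all locally Lipschitz $f$. From now on, $c$ and $C$ denote positive universal constants.

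\section{Technical Background}

The forward process is $\rmd X_t=-X_t\,\rmd t+\sqrt2\,\rmd B_t$ with $X_0\sim\piD$. Thus $X_t$ has the law of $e^{-t}X_0+\sigma_tZ$, where $\sigma_t^2=1-e^{-2t}$ and $Z\sim\pi_\infty$ is independent of $X_0$. For $t>0$, let $p_t$ be its density and put
\[
u_t(x)=x+\nabla\log p_t(x),\qquad J(t)=\E|\nabla\log p_t(X_t)|^2,\qquad q_t=e^{-2t}/\sigma_t^2 .
\]
The second-order Tweedie formula reads
\begin{equation}\label{eq:tweedie}
\nabla u_t(x)=q_t(1+q_t)\Cov(X_0\mid X_t=x)-q_tI_M .
\end{equation}
In particular, $-\nabla^2\log p_t\preceq\sigma_t^{-2}I_M$ and $J(t)\le M/\sigma_t^2$. The reversed process $\bar X_r=X_{T-r}$ solves
\begin{equation}\label{eq:reverse}
\rmd\bar X_r=\big(-\bar X_r+2u_{T-r}(\bar X_r)\big)\rmd r+\sqrt2\,\rmd\bar B_r,\qquad 0\le r<T,
\end{equation}
where $\bar B$ is a Brownian motion in the filtration of $\bar X$ \cite{HP}.

The score is replaced by $s(t,\hat\theta,x)$. Here $s$ is any measurable function, and $\hat\theta$ is the random output of a training procedure, independent of the noise used in sampling. Fix a grid $\epsilon=\tau_0<\dots<\tau_N=T$ with $\epsilon\in[0,1]$, and put $h_k=\tau_k-\tau_{k-1}$. We index the samplers by noise level, so they start from $Y_N\sim\pi_\infty$ and return $Y_0$. The Euler--Maruyama scheme, which is the one studied in \cite{BZLAS}, is
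\begin{equation}\label{eq:EM}
Y_{k-1}=Y_k+h_k\big(Y_k+2s(\tau_k,\hat\theta,Y_k)\big)+\sqrt{2h_k}\,Z_k ,
\end{equation}
with independent $Z_k\sim\pi_\infty$. The ancestral sampler of \cite{Ho} is
\begin{equation}\label{eq:anc}
Y_{k-1}=e^{h_k}Y_k+2\sinh(h_k)\,s(\tau_k,\hat\theta,Y_k)+\sigma_{h_k}Z_k .
\end{equation}
We consider grids such that, for some $\gamma\in(0,1/2]$ and $\rho\in[0,1)$,
\begin{equation}\label{eq:grid}
h_k\le\gamma\,(\tau_k\wedge1)^\rho,\qquad k=1,\dots,N .
\end{equation}
A constant step $\gamma$ corresponds to the grading exponent $\rho=0$.

\section{Main Results}

We begin with an example that identifies the best possible rate.

\subsection{A Motivating Example: Gaussian Data Restricted to an Orthant}

For $\lambda\in(0,1/4]$, let $\piD$ be the law of $2\sqrt\lambda\,(|Z^{(1)}|,\dots,|Z^{(M)}|)$ with $Z\sim\pi_\infty$. This distribution is $1$-strongly log-concave, its covariance is at least $\lambda I_M$, and its second moment is at most $M$. The following theorem is proved in Appendix \ref{app:example}.

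\begin{thm}\label{thm:example}
Let $\piD$ be as above and let $\epsilon=0$.
\begin{enumerate}
\item[(i)] If $h_1\le\lambda$, then for every $s$ and $\hat\theta$ both \eqref{eq:EM} and \eqref{eq:anc} satisfy
\[
W_2(\law(Y_0),\piD)\ge c\sqrt M\lambda^{-1/4}h_1^{3/4}.
\]
Also, $W_2(p_t,\piD)\ge c\sqrt M\lambda^{-1/4}t^{3/4}$ for $0<t\le\lambda$.
\item[(ii)] Run \eqref{eq:EM} with the exact score, a constant step $\gamma\le\lambda$, and $T\ge\log(1/\gamma)$. Then
\[
c\sqrt M\lambda^{-1/4}\gamma^{3/4}\le W_2(\law(Y_0),\piD)\le C\sqrt M\lambda^{-1/4}\gamma^{3/4}.
\]
\item[(iii)] For $\lambda=1/4$, the lower bound in (ii) persists if the last step is replaced by the exact denoiser $x\mapsto\E[X_0\mid X_\gamma=x]$.
\end{enumerate}
\end{thm}

\begin{remark}
In each coordinate, a mass of order $\sqrt\gamma$ lies within distance $\sqrt\gamma$ of the boundary and is displaced by about $\sqrt\gamma$. This costs $\gamma^{3/2}$ in $W_2^2$. The general theorem shows that, up to constants, no convex constraint is worse than this product of half-lines.
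\end{remark}

\subsection{General Case}

\subsubsection{Assumptions for the General Case}

\begin{Aone}
$\E|X_0|^2<\infty$, and $\Cov(X_0)\succeq\lambda I_M$ for some $\lambda\in(0,1]$.
\end{Aone}

Every log-concave density satisfies this for some $\lambda$. Theorem \ref{thm:example} shows that any bound of order $3/4$ must depend on $\lambda$. We combine Assumption 1 with one of two shape conditions.

\begin{Atwoa}
There is a bounded nonincreasing $\beta:(0,\infty)\to[0,\infty)$ such that $\nabla u_t(x)\preceq\beta(t)I_M$ for all $t>0$ and $x\in\R^M$, and
\[
\Lambda:=\exp\Big(2\int_0^\infty\beta(t)\,\rmd t\Big)<\infty .
\]
We write $K=(\sup\beta-1)_+$.
\end{Atwoa}

\begin{Atwob}
$\piD$ is log-concave.
\end{Atwob}

\begin{remark}\label{rem:examples}
If $\piD$ is $m$-strongly log-concave with $m\in(0,1]$, then both conditions hold, with $\Lambda=1/m$ and $K=0$. Assumption 2.a also covers weakly log-concave data, and bounded semiconvex perturbations of a strongly convex potential with hard constraints. See Appendix \ref{app:assumption}. Neither condition bounds the Hessian of $-\log\piD$ from above.
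\end{remark}

Define
\begin{equation}\label{eq:Gamma}
\Gamma=\begin{cases}
96(1+K\Lambda)^2\Lambda\,\lambda^{-3/2}&\text{under Assumption 2.a},\\
113\,\lambda^{-1/2}&\text{under Assumption 2.b},
\end{cases}
\qquad \sS=\big(\Gamma M+\E|X_0|^2\big)^{1/2}.
\end{equation}
If both conditions hold, either value of $\Gamma$ may be used. The score error is measured along the sampler, and the expectation includes $\hat\theta$:
\[
\varepsilon_k=\|\nabla\log p_{\tau_k}(Y_k)-s(\tau_k,\hat\theta,Y_k)\|_2 .
\]

\begin{Athree}
$\sum_{k=1}^Nh_k\varepsilon_k^2\le\eSN<\infty$.
\end{Athree}

\subsubsection{Full Estimates for the General Case}

The results of this section are proved in Appendix \ref{app:general}. Put
\[
r_\rho(\gamma)=\begin{cases}
\gamma^{3/(4-4\rho)},&0\le\rho<1/4,\\
\gamma\sqrt{\log(1/\gamma)},&\rho=1/4,\\
\gamma,&1/4<\rho<1 .
\end{cases}
\]

\begin{thm}\label{thm:main}
Let Assumptions 1, 2.a and 3 hold. On any grid satisfying \eqref{eq:grid}, the Euler--Maruyama scheme \eqref{eq:EM} obeys
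\begin{equation}\label{eq:main}
W_2(\law(Y_0),\piD)\le4\sS\epsilon^{3/4}+3\Lambda\sS e^{-2T}+3\Lambda\sqrt{\eSN}+C_\rho\Lambda\sS\,r_\rho(\gamma),
\end{equation}
where $C_\rho$ depends only on $\rho$. For $\rho=0$, the last term may be taken to be $25\Lambda\sS\gamma^{3/4}$. In that case the error is at most $\delta$ whenever
\[
\epsilon\le\Big(\frac{\delta}{16\sS}\Big)^{4/3},\qquad
T\ge\frac12\log\frac{12\Lambda\sS}{\delta},\qquad
\eSN\le\Big(\frac{\delta}{12\Lambda}\Big)^2,\qquad
\gamma\le\Big(\frac{\delta}{100\Lambda\sS}\Big)^{4/3}.
\]
\end{thm}

\begin{remark}
Consider the $1$-strongly log-concave distributions with covariance at least $\lambda I_M$ and second moment at most $M$. For these, $\Lambda=1$ and $\sS\le11\sqrt M\lambda^{-1/4}$. Hence, in the setting of Theorem \ref{thm:example}(ii), the supremum of the error over this class equals $\sqrt M\lambda^{-1/4}\gamma^{3/4}$ up to universal factors. For fixed $\lambda$, accuracy $\delta$ is reached in $\tilde O(M^{2/3}\delta^{-4/3})$ constant steps, whereas order $1/2$ gives $\tilde O(M\delta^{-2})$.

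The rate $r_\rho$ is also sharp for every $\rho<1/4$. Indeed, \eqref{eq:grid} allows $h_1=\gamma^{1/(1-\rho)}$, and Theorem \ref{thm:example}(i) applies. So $1/4$ is the exact threshold for order one.
\end{remark}

For the ancestral sampler, log-concavity alone is enough.

\begin{thm}\label{thm:lc}
Let Assumptions 1, 2.b and 3 hold, with $\E X_0=0$ and $T\ge1$. On any grid satisfying \eqref{eq:grid}, the sampler \eqref{eq:anc} obeys
\[
W_2(\law(Y_0),\piD)\le4\sS\epsilon^{3/4}+C\sS^2e^{-T}+2\sum_{k=1}^Nh_ke^{\tau_k}\varepsilon_k+C_\rho\sS\,r_\rho(\gamma).
\]
\end{thm}

Both theorems rest on the following estimate.

\begin{thm}\label{thm:fisher}
Under Assumption 1 and either Assumption 2.a or Assumption 2.b,
\[
J(t)\le\Gamma M/\sigma_t\qquad\text{for all }t>0 .
\]
\end{thm}

\begin{remark}
For isotropic log-concave data, Theorem \ref{thm:fisher} gives $J(t)\le113M/\sigma_t$. Integrating in time, by de Bruijn's identity and Lemma \ref{lem:mart} below, yields $\mathrm{KL}(\piD\,|\,\pi_\infty)\le CM$. This is the entropic form of the slicing theorem \cite{KL}, so a deep input is to be expected under Assumption 2.b. Ours is the recent inequality of Letwin \cite{Letwin}, stated in \eqref{eq:letwin}. The proof under Assumption 2.a does not use it.
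\end{remark}

In \cite{BZLAS}, the score error is measured along a continuous auxiliary process instead of the sampler. The first three terms of \eqref{eq:source} can be replaced under exactly those hypotheses.

\begin{cor}\label{cor:source}
Assume the hypotheses of \cite[Theorem 10]{BZLAS}, where $\piD$ is an $m$-strongly log-concave density with $m\le1$, and $\eSN$ is as in Assumption 4 of that paper. Then \eqref{eq:source} may be replaced by
\[
4\sS\epsilon^{3/4}+3m^{-1}\sS e^{-2T}+2m^{-1}\sqrt{\eSN}+C_4(T,\epsilon)\gamma^\alpha .
\]
\end{cor}

\section{Related Work and Comparison}

\subsection{Score Approximation Assumptions}

Bounds in Kullback--Leibler divergence usually measure the score error under $p_t$ \cite{Benton,CDG}. In $W_2$, this does not suffice without further conditions \cite{Zhou}, and it is usually combined with regularity of the network \cite{BB,Ste}. The alternative is to measure the error along the sampler, as in \cite{GNZ,GSO,Koike,ZPW}. Assumption 3 is of this second kind, with the average over $\hat\theta$ taken from \cite{BZLAS}. We do not claim that it follows from a small training loss.

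\subsection{Assumptions on the Data Distribution}

Strong log-concavity is assumed in \cite{BZLAS,GNZ}. It was relaxed to weak log-concavity in \cite{GSO}, and to semiconvexity with strong convexity at infinity in \cite{BS}. One-sided conditions such as Assumption 2.a appear in \cite{AVD,Koike,Ste}. The last two papers also allow $\beta$ to be unbounded, which we do not.

The closest work is that of Koike \cite{Koike}. His Theorem 3.2 treats the ancestral sampler under a one-sided condition, on grids with $\rho=1/2$ near the data. For a constant step it gives $\sqrt{M\log(1/\epsilon)}\,\gamma/\sqrt\epsilon+\sqrt{M\epsilon}$, which is never better than order $\sqrt{M\gamma}$. He also obtains first-order bounds for general log-concave data. Table \ref{tab:comparison} summarises the comparison.

Order one on strongly graded grids was therefore already known, and without a covariance lower bound. Different algorithms need only polylogarithmically many steps in $1/\delta$ \cite{CCDR}. Our results concern the two standard samplers. They give the exact order for constant and mildly graded steps, the exact grading threshold, and the exact order of early stopping.

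\begin{table}[ht]
\centering\small
\caption{Early stopping and discretisation errors in $W_2$. Convexity parameters and $\lambda$ are fixed, and $\E|X_0|^2=O(M)$.}
\label{tab:comparison}
\begin{tabular}{llll}
\toprule
Assumption & Grid & Error & Reference\\
\midrule
Strongly log-concave, regular network & constant & $\sqrt{M\epsilon}+C_4(T,\epsilon)\gamma^\alpha$ & \cite{BZLAS}\\
Weakly log-concave, upper Hessian bound & constant & $\sqrt{MT}\,\gamma$ & \cite{ZPW}\\
One-sided condition & geometric & $\tilde O(\sqrt M/N)$ & \cite{AVD}\\
One-sided condition & $\rho=1/2$ & $\sqrt{M\epsilon}+\sqrt{M\log(1/\epsilon)}\,\gamma$ & \cite{Koike}\\
\midrule
Assumption 1, and 2.a or 2.b & constant & $\sqrt M(\epsilon^{3/4}+\gamma^{3/4})$ & Theorems \ref{thm:main}, \ref{thm:lc}\\
Assumption 1, and 2.a or 2.b & $\rho>1/4$ & $\sqrt M(\epsilon^{3/4}+\gamma)$ & Theorems \ref{thm:main}, \ref{thm:lc}\\
\bottomrule
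\end{tabular}
\end{table}

Several ingredients of our proofs are known. Centred local errors are summed in squares in \cite{DK}, and for diffusion models in \cite{AVD,BB,Koike}. Telescoping of the increments of the score appears in \cite{Benton,CDG}. Lemma \ref{lem:poincare} uses the heat-flow map of Kim and Milman \cite{KM}. Controlling covariances of exponential tilts by third moments goes back to \cite{EK,Eldan}, and is related to strong self-concordance \cite{LLV}. The new step is Lemma \ref{lem:core}, in which a measure is tilted by a small multiple of its own score at a random point.

\appendix
\section*{Appendix}

\section{Additional Discussions about Assumption 2.a}\label{app:assumption}

An $a$-strongly log-concave measure has Poincar\'e constant at most $1/a$, and hence covariance at most $a^{-1}I_M$ \cite{BGL}. The law of $X_0$ given $X_t=x$ is proportional to $\exp(-q_t|y|^2/2+\langle z,y\rangle)\piD(\rmd y)$ for some $z\in\R^M$.

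Let $\piD$ be $m$-strongly log-concave with $m\le1$. The conditional covariance is at most $(m+q_t)^{-1}I_M$, so by \eqref{eq:tweedie} we may take $\beta(t)=(1-m)q_t/(m+q_t)\le1$. Since $q_t'=-2q_t(1+q_t)$,
\[
2\int_0^\infty\beta(t)\,\rmd t=\int_0^\infty\frac{(1-m)\,\rmd q}{(m+q)(1+q)}=\log\frac1m .
\]

More generally, let $\piD\propto e^{-V-\psi}$, where $V:\R^M\to(-\infty,\infty]$ is $m$-strongly convex, $\psi$ is bounded, and $\psi+K_0|\cdot|^2/2$ is convex for some $K_0>0$. By the Holley--Stroock lemma \cite{BGL}, the conditional covariance is at most $m^{-1}e^{\sup\psi-\inf\psi}I_M$. When $q_t\ge2K_0$, it is also at most $(q_t-K_0)^{-1}I_M$, and then $\nabla u_t\preceq2(1+K_0)I_M$. So we may take $\beta$ to be a dimension-free multiple of $q_t\wedge1$.

For weakly log-concave data, $\beta$ may be taken to be a dimension-free multiple of $e^{-2t}$. This known estimate is recalled in \cite[Section 3]{Koike}.

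\section{Proofs of the Results for Gaussian Data Restricted to an Orthant}\label{app:example}

\subsection{Preliminary Estimate}

\begin{lem}\label{lem:lower}
Let $X$ be the absolute value of a standard normal variable, and let $0<\sigma\le1$. If $Y=V+\sigma Z$, where $Z\sim\mathcal N(0,1)$ is independent of $V$, then $W_2^2(\law(Y),\law(X))\ge c\sigma^3$.
\end{lem}

\subsection{Proof of the Main Result in the Motivating Example}

\begin{proof}[Proof of Theorem \ref{thm:example}]
The squared distance $W_2^2$ is at least the sum of the squared distances between the coordinate marginals. It therefore suffices to prove the lower bounds for one coordinate.

(i) Each coordinate of $Y_0$ has the form $V+\sigma Z$, with $Z$ independent of $V$ and $h_1\le\sigma^2\le2h_1$. Divide by $2\sqrt\lambda$ and apply Lemma \ref{lem:lower}. The coordinate contributes at least $4\lambda c\,(\sigma/(2\sqrt\lambda))^3=c\sigma^3/(2\sqrt\lambda)$. The same argument applies to $X_t$.

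(ii) The lower bound is (i). The upper bound is Theorem \ref{thm:main} with $\Lambda=1$ and $\sS^2\le114M\lambda^{-1/2}$. The proof of that theorem does not use this section.

(iii) With the exact score, each coordinate follows the one-dimensional scheme. So let $M=1$ and $\sigma=\sigma_\gamma$. Theorem \ref{thm:main} with early stopping time $\gamma$ gives $W_2^2(\law(Y_1),\piD)\le C\sigma^3$. Since $X_0\ge0$,
\[
\PP(Y_1<-R\sigma)\le C\sigma/R^2\qquad\text{for }R\ge1 .
\]
Given $X_\gamma=x$, the law of $X_0$ is $\mathcal N(e^{-\gamma}x,\sigma^2)$ conditioned to be positive. The output is therefore $\widehat Y=\sigma g(e^{-\gamma}Y_1/\sigma)$, where
\[
g(a)=\frac{\int_0^\infty ye^{ay-y^2/2}\,\rmd y}{\int_0^\infty e^{ay-y^2/2}\,\rmd y}.
\]
The function $g$ is increasing, and $g(-R)\ge R\int_0^{1/R}ye^{-3/2}\,\rmd y\ge1/(10R)$. Hence
\[
\PP\Big(\widehat Y<\frac{\sigma}{10R}\Big)\le\frac{C\sigma}{R^2},
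\qquad\text{whereas}\qquad
\PP\Big(X_0\le\frac{\sigma}{20R}\Big)\ge\frac{\sigma}{50R}.
\]
Fix a large universal $R$. Under every coupling, $|\widehat Y-X_0|\ge\sigma/(20R)$ with probability at least $\sigma/(100R)$. Thus $W_2^2(\law(\widehat Y),\piD)\ge c\sigma^3$.
\end{proof}

\subsection{Proof of the Preliminary Result}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Take a coupling with $\E|X-Y|^2=\eta\sigma^3$. We may assume $\eta\le0.1$. By Markov's inequality, $\PP(|X-Y|\ge\sigma)\le\eta\sigma$. The density of $X$ is at most $1$, and it is at least $0.48$ on $[0,1]$. Consequently, for $j\ge0$,
\[
\PP(Y\le-\sigma)\le\eta\sigma,\qquad
\PP(Y\le2\sigma)\ge0.38\sigma,\qquad
\PP(V\le j\sigma)\le2\PP(Y\le j\sigma)\le2(j+2)\sigma .
\]
Splitting over the events $j\sigma<V\le(j+1)\sigma$ gives
\[
\PP(Y\le2\sigma,\ V>5\sigma)\le2\sigma\sum_{j\ge5}(j+3)\,\PP(Z\le2-j)\le0.1\sigma .
\]
So $\PP(V\le5\sigma)\ge\sigma/4$, and $\eta\sigma\ge\PP(Y\le-\sigma)\ge\PP(Z\le-6)\,\sigma/4$.
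\end{proof}

\section{Proofs of the Results in the General Case}\label{app:general}

\subsection{Preliminary Estimates for the General Case}

The four lemmas below are proved in Appendix \ref{app:prelim}. The first two yield Theorem \ref{thm:fisher}, and the last two use it.

Let $\mu$ be a probability measure with all exponential moments finite. For $z\in\R^M$, its \emph{tilt} is the probability measure $\mu_z\propto e^{\langle z,\cdot\rangle}\mu$. We write $b(z)$ for the mean of $\mu_z$ and $A(z)=\nabla b(z)$ for its covariance.

\begin{lem}\label{lem:core}
Let $\mu=e^{-U}$ be a centred probability density on $\R^M$ with all exponential moments finite. Assume that $U\in C^2$ and $-KI_M\preceq\nabla^2U\preceq LI_M$, where $K\ge0$. Let $\lambda,\Lambda,\kappa>0$. Suppose that for every $z$ there is a symmetric matrix $D(z)$ with
\begin{equation}\label{eq:tilthyp}
\lambda\big(I_M-D(z)\big)\preceq A(z)\preceq\Lambda I_M,\qquad
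\|D(z)\|_{\HS}^2\le\kappa^2\langle z,b(z)\rangle .
\end{equation}
Then, with $R=1+K\Lambda$,
\[
\E_\mu|\nabla U|^2\le RM\Big(\frac{56R}{\lambda}+20\kappa\sqrt{\frac{L+K}{\lambda}}\Big).
\]
\end{lem}

\begin{lem}\label{lem:poincare}
Let Assumptions 1 and 2.a hold, and let $t>0$. Then $p_t$ has all exponential moments finite, and every tilt of $p_t$ has Poincar\'e constant at most $\Lambda$.
\end{lem}

In the next two lemmas, the hypotheses of Theorem \ref{thm:fisher} are in force. Put
\[
\mathcal M_t=e^tu_t(X_t),\qquad F(t)=\|\mathcal M_t\|_2^2,\qquad
d_k=\int_{\tau_{k-1}}^{\tau_k}\|\mathcal M_v-\mathcal M_{\tau_k}\|_2\,\rmd v .
\]

\begin{lem}\label{lem:mart}
For $0<v\le t$, we have $\E[\mathcal M_v\mid X_r,\ r\ge t]=\mathcal M_t$ and $\|\mathcal M_v-\mathcal M_t\|_2^2=F(v)-F(t)$. Moreover, for $t>0$ and $0<\epsilon\le1$,
\[
F(t)\le9\sS^2(t\wedge1)^{-1/2},\qquad
W_2(\piD,p_\epsilon)\le\int_0^\epsilon\sqrt{F(v)}\,\rmd v\le4\sS\epsilon^{3/4},\qquad
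W_2(p_t,\pi_\infty)\le e^{-t}\sqrt{F(t)} .
\]
\end{lem}

\begin{lem}\label{lem:grid}
Under \eqref{eq:grid}, $(\sum_kd_k^2)^{1/2}\le c_\rho\sS\,r_\rho(\gamma)$. The constant $c_\rho$ depends only on $\rho$, and one may take $c_0=9.5$.
\end{lem}

We also use \cite[Theorem 1.2]{Letwin}. It states that if $\xi$ is log-concave with mean zero and identity covariance, then for every symmetric matrix $P$,
\begin{equation}\label{eq:letwin}
\Var\langle P\xi,\xi\rangle\le8\|P\|_{\HS}^2 .
\end{equation}

\subsection{Proof of the Main Results for the General Case}

\begin{proof}[Proof of Theorem \ref{thm:fisher}]
Since $\lambda\le1$, we have $\Cov(X_t)\succeq\lambda I_M$. We verify \eqref{eq:tilthyp} under each assumption. For a centred $\mu$ and fixed $z$, write $A_r=A(rz)$, and let $\xi_r$ be a sample from $\mu_{rz}$ minus its mean. Differentiation and the Cauchy--Schwarz inequality give, for symmetric $P$,
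\begin{equation}\label{eq:third}
\Tr(P\dot A_r)=\E\big[\langle z,\xi_r\rangle\langle P\xi_r,\xi_r\rangle\big]
\le\langle A_rz,z\rangle^{1/2}\big(\Var\langle P\xi_r,\xi_r\rangle\big)^{1/2}.
\end{equation}
Since $b(z)=\int_0^1A_rz\,\rmd r$, we also have
\begin{equation}\label{eq:length}
\int_0^1\langle A_rz,z\rangle^{1/2}\,\rmd r\le\langle z,b(z)\rangle^{1/2}.
\end{equation}

\paragraph{Under Assumption 2.a.}
Let $\mu$ be the centred translate of $p_t$. Its potential satisfies the Hessian bounds of Lemma \ref{lem:core} with $L=\sigma_t^{-2}$. By Lemma \ref{lem:poincare}, $A(z)\preceq\Lambda I_M$ and
\[
\Var\langle P\xi_r,\xi_r\rangle\le4\Lambda\E|P\xi_r|^2\le4\Lambda^2\|P\|_{\HS}^2 .
\]
By \eqref{eq:third} and \eqref{eq:length}, $\|A(z)-A(0)\|_{\HS}\le2\Lambda\langle z,b(z)\rangle^{1/2}$. Thus \eqref{eq:tilthyp} holds with $D(z)=(A(0)-A(z))/\lambda$ and $\kappa=2\Lambda/\lambda$. Since $\Lambda\ge1$, we have $L+K\le R/\sigma_t^2$. Lemma \ref{lem:core} gives
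\[
J(t)\le\frac{56R^2M}{\lambda}+\frac{40R^{3/2}\Lambda M}{\lambda^{3/2}\sigma_t}
\le\frac{96R^2\Lambda M}{\lambda^{3/2}\sigma_t}.
\]

\paragraph{Under Assumption 2.b.}
The density $p_t$ is log-concave by Pr\'ekopa's theorem. For $\eta>0$, let $\mu$ be the centred translate of the density proportional to $p_t(x)e^{-\eta|x|^2/2}$. We apply Lemma \ref{lem:core} with $K=0$, $L=\sigma_t^{-2}+\eta$ and $\Lambda=1/\eta$, so that $R=1$. Let $\lambda_\eta$ be the smallest eigenvalue of $A(0)$.

The vector $A_r^{-1/2}\xi_r$ is isotropic and log-concave. Using \eqref{eq:third} with $A_r^{-1/2}PA_r^{-1/2}$ in place of $P$, and then \eqref{eq:letwin}, we get
\[
\|A_r^{-1/2}\dot A_rA_r^{-1/2}\|_{\HS}\le\sqrt8\,\langle A_rz,z\rangle^{1/2}.
\]
Work in an eigenbasis of $A_r$, with eigenvalues $a_i$. The $(i,j)$ entry of $\frac{\rmd}{\rmd r}\log A_r$ is $(\dot A_r)_{ij}$ divided by the logarithmic mean of $a_i$ and $a_j$. This mean is at least $\sqrt{a_ia_j}$. Hence $\|\frac{\rmd}{\rmd r}\log A_r\|_{\HS}$ obeys the same bound. By \eqref{eq:length}, the matrix $D(z)=\log A(0)-\log A(z)$ satisfies $\|D(z)\|_{\HS}^2\le8\langle z,b(z)\rangle$. The inequality $x\ge1+\log x$ gives
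\[
A(z)/\lambda_\eta\succeq I_M+\log\big(A(z)/\lambda_\eta\big)
=I_M+\log\big(A(0)/\lambda_\eta\big)-D(z)\succeq I_M-D(z).
\]
So \eqref{eq:tilthyp} holds with $\kappa=\sqrt8$ and with $\lambda_\eta$ in place of $\lambda$.

As $\eta\downarrow0$, the covariance and Fisher information of $\mu$ tend to those of $p_t$, by dominated convergence. Therefore
\[
J(t)\le M\Big(\frac{56}{\lambda}+\frac{57}{\sigma_t\sqrt\lambda}\Big).
\]
This proves the claim when $\sigma_t^2\le\lambda$. Otherwise, $J(t)\le M/\sigma_t^2\le M/(\sigma_t\sqrt\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:mart}, $W_2(\piD,\law(X_\epsilon))\le4\sS\epsilon^{3/4}$. It remains to couple $Y_0$ with $X_\epsilon$.

\paragraph{The coupling.}
Let $Y_N\sim\pi_\infty$ be the image of $X_T$ under the optimal transport map, and let $\hat\theta$ be independent of $X$. Let $\mathcal G_k$ be generated by $\hat\theta$ and $(X_v)_{\tau_k\le v\le T}$. Fix $k$, and write $t=\tau_k$, $t'=\tau_{k-1}$ and $h=h_k$. Variation of constants in \eqref{eq:reverse} gives
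\[
X_{t'}=e^{-h}X_t+2\int_{t'}^te^{t'-2v}\mathcal M_v\,\rmd v+\sigma_hZ_k .
\]
Here $Z_k\sim\pi_\infty$ is $\mathcal G_{k-1}$-measurable and independent of $\mathcal G_k$. The identity extends to $t'=0$ by continuity, because $\sqrt F$ is integrable at zero. We drive the sampler with these $Z_k$. Adding and subtracting $\mathcal M_t$ in the integral,
\begin{equation}\label{eq:exactstep}
X_{t'}=e^{-h}X_t+2\sinh(h)\,u_t(X_t)+\sigma_hZ_k+\chi_k,\qquad
\chi_k=2\int_{t'}^te^{t'-2v}(\mathcal M_v-\mathcal M_t)\,\rmd v .
\end{equation}
By Lemma \ref{lem:mart}, $\E[\chi_k\mid\mathcal G_k]=0$. Also $\|\chi_k\|_2\le2e^{-t'}d_k$.

\paragraph{Local errors.}
With the exact score, the deterministic part of a step of \eqref{eq:EM} is $\Phi_k(x)=(1-h)x+2hu_t(x)$. We rewrite \eqref{eq:exactstep} as
\[
X_{t'}=\Phi_k(X_t)+\sqrt{2h}\,Z_k+\eta_k+\zeta_k ,
\]
where
\[
\eta_k=(e^{-h}-1+h)X_t+2(\sinh h-h)\,u_t(X_t),\qquad
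\zeta_k=\chi_k+(\sigma_h-\sqrt{2h})Z_k .
\]
The term $\eta_k$ is $\mathcal G_k$-measurable, and $\E[\zeta_k\mid\mathcal G_k]=0$. We have $\|X_t\|_2\le\sS$, and $\|u_t(X_t)\|_2\le3\sS h^{-1/4}$ because $t\ge h$. Since $h\le1/2$ and $0\le2h-\sigma_h^2\le2h^2$,
\begin{equation}\label{eq:local}
\|\eta_k\|_2\le\tfrac12h^2\sS+\tfrac32h^{11/4}\sS\le2h^2\sS,\qquad
\|\zeta_k\|_2\le2d_k+\sqrt{2M}\,h^{3/2}.
\end{equation}

\paragraph{Stability.}
The Jacobian of $\Phi_k$ is symmetric, with eigenvalues at most $\ell_k:=1-h+2h\beta(t)$. Since $\sigma_t^2\ge\sigma_h^2\ge2h/(1+2h)$, the eigenvalues are at least $1+h-2h/\sigma_t^2\ge-h$. As $h\le\ell_k$, the map $\Phi_k$ is $\ell_k$-Lipschitz. Set
\[
w_k=\exp\Big(\int_\epsilon^{\tau_k}(2\beta(v)-1)\,\rmd v\Big)\le\Lambda e^{\epsilon-\tau_k}.
\]
Then $w_0=1$, and $w_{k-1}\ell_k\le w_k$ because $\beta$ is nonincreasing. Comparison with integrals gives
\begin{equation}\label{eq:weights}
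\sum_kh_kw_{k-1}\le2\Lambda,\qquad\sum_kh_kw_{k-1}^2\le2\Lambda^2 .
\end{equation}

\paragraph{Final upper bound.}
Let $\Delta_k=X_{\tau_k}-Y_k$. Then
\[
\Delta_{k-1}=\Phi_k(X_t)-\Phi_k(Y_k)+\eta_k
+2h\big(\nabla\log p_t(Y_k)-s(t,\hat\theta,Y_k)\big)+\zeta_k .
\]
All terms except $\zeta_k$ are $\mathcal G_k$-measurable, and so they are orthogonal to $\zeta_k$ in $L^2$. Hence $x_k=w_k\|\Delta_k\|_2$ satisfies
\[
x_{k-1}^2\le(x_k+a_k)^2+n_k^2,\qquad
a_k=w_{k-1}\big(\|\eta_k\|_2+2h_k\varepsilon_k\big),\qquad n_k=w_{k-1}\|\zeta_k\|_2 .
\]
For nonnegative numbers, $(x+\sqrt y)^2+n^2\le(x+\sqrt{y+n^2})^2$. By induction,
\begin{equation}\label{eq:recursion}
x_0\le x_N+\sum_ka_k+\Big(\sum_kn_k^2\Big)^{1/2}.
\end{equation}
Contraction of the forward process gives $\|\Delta_N\|_2\le e^{-T}W_2(\piD,\pi_\infty)\le e^{-T}\sS$. Thus $x_N\le3\Lambda\sS e^{-2T}$. By \eqref{eq:local}, \eqref{eq:weights}, the Cauchy--Schwarz inequality and Lemma \ref{lem:grid},
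\[
\sum_ka_k\le4\Lambda\sS\gamma+3\Lambda\sqrt{\eSN},\qquad
\Big(\sum_kn_k^2\Big)^{1/2}\le2c_\rho\Lambda\sS\,r_\rho(\gamma)+2\Lambda\sS\gamma .
\]
Since $\gamma\le2r_\rho(\gamma)$, this proves \eqref{eq:main}. For $\rho=0$ we have $\gamma\le\gamma^{3/4}$, and the constant is $2c_0+6=25$. The stated choices of parameters make each of the four terms at most $\delta/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lc}]
Use the same coupling, now with $\Phi_k(x)=e^{-h}x+2\sinh(h)u_t(x)$. By \eqref{eq:exactstep}, the local errors are $\eta_k=0$ and $\zeta_k=\chi_k$. Since $p_t$ is log-concave and $t\ge h$,
\[
0\preceq\nabla\Phi_k=e^h\big(I_M+\sigma_h^2\nabla^2\log p_t\big)\preceq e^hI_M .
\]
So \eqref{eq:recursion} holds with $w_k=e^{\tau_k-\epsilon}$, $n_k\le2d_k$, and
\[
a_k=2w_{k-1}\sinh(h_k)\,\varepsilon_k\le2h_ke^{\tau_k}\varepsilon_k .
\]
By Lemma \ref{lem:mart}, $x_N\le\sqrt{F(T)}$. In view of Lemma \ref{lem:grid}, it remains to show that $\sqrt{F(T)}\le C\sS^2e^{-T}$.

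If $e^T\le\sS$, this follows from $\sqrt{F(T)}\le3\sS$. Suppose that $e^T>\sS$. We use two classical facts about a centred log-concave vector. Its Poincar\'e constant is at most $C\E|X_0|^2$ \cite{KLS}, and $\E|X_0|^4\le C(\E|X_0|^2)^2$ by Borell's lemma. Poincar\'e constants are subadditive under convolution, so that of $p_T$ is at most $1+Ce^{-2T}\sS^2\le C$. Since $\E u_T(X_T)=0$, \eqref{eq:tweedie} gives
\[
e^{-2T}F(T)\le C\,\E\|\nabla u_T(X_T)\|_{\HS}^2\le Ce^{-4T}\big(\E|X_0|^4+M\big)\le Ce^{-4T}\sS^4 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:source}]
The auxiliary process $Y^{\mathrm{aux}}$ of \cite{BZLAS} starts from $\pi_\infty$ and solves \eqref{eq:reverse} with the learned score in place of the true one. Let $\mathcal E_r$ be the score error at $(T-r,Y_r^{\mathrm{aux}})$. Their Assumption 4 says that $\int_0^{T-\epsilon}\|\mathcal E_r\|_2^2\,\rmd r<\eSN$.

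Couple the initial values of $\bar X$ and $Y^{\mathrm{aux}}$ optimally, and use the same Brownian motion. The difference $\Delta_r=\bar X_r-Y^{\mathrm{aux}}_r$ is absolutely continuous, and for almost every $r$,
\[
\frac{\rmd}{\rmd r}|\Delta_r|\le\big(2\beta(T-r)-1\big)|\Delta_r|+2|\mathcal E_r| .
\]
By the Gr\"onwall and Cauchy--Schwarz inequalities, with $\Lambda=1/m$,
\[
\|\Delta_{T-\epsilon}\|_2\le\Lambda e^{\epsilon-2T}\sS+2\Lambda\int_\epsilon^Te^{\epsilon-t}\|\mathcal E_{T-t}\|_2\,\rmd t
\le3\Lambda\sS e^{-2T}+2\Lambda\sqrt{\eSN}.
\]
The proof of \cite[Theorem 10]{BZLAS} bounds the distance between $\law(Y^{\mathrm{aux}}_{T-\epsilon})$ and the law of the output by $C_4(T,\epsilon)\gamma^\alpha$. Lemma \ref{lem:mart} and the triangle inequality finish the proof.
\end{proof}

\subsection{Proof of the Preliminary Results for the General Case}\label{app:prelim}

\begin{proof}[Proof of Lemma \ref{lem:core}]
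Let $Y\sim\mu$, $G=\nabla U(Y)$ and $0<a\le1/(4R)$. We estimate
\[
Q=\E\langle G,b(aG)\rangle
\]
from above and from below. The maps $\nabla U$ and $b$ are Lipschitz, and all tilts have finite moments. This justifies the integrations by parts below. We have $b(z)=\bar Az$ with $0\preceq\bar A=\int_0^1A(rz)\,\rmd r\preceq\Lambda I_M$. Hence
\begin{equation}\label{eq:coco}
|b(z)|^2\le\Lambda\langle z,b(z)\rangle ,
\end{equation}
and in particular $Q\ge0$.

\paragraph{Upper bound on $Q$.}
Fix $y,z\in\R^M$ and let $Y'\sim\mu_z$. Integration by parts gives $\E\nabla U(Y')=z$ and $\E\langle\nabla U(Y'),Y'\rangle=M+\langle z,b(z)\rangle$. Take expectations in
\[
\langle\nabla U(y)-\nabla U(Y'),\,y-Y'\rangle\ge-K|y-Y'|^2
\]
to obtain
\[
\langle\nabla U(y)-z,\,y-b(z)\rangle+M\ge-K\big(|y-b(z)|^2+\Tr A(z)\big).
\]
Now put $y=Y$ and $z=aG$, and average over $Y$. We have $\E\langle G,Y\rangle=M$ and $\E|Y|^2\le\Lambda M$. Together with \eqref{eq:coco}, this gives
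\[
(1-a)(M-Q)+M\ge-K\Lambda(3M+2aQ).
\]
Since $a+2K\Lambda a\le2Ra\le1/2$, it follows that
\begin{equation}\label{eq:Qupper}
Q\le6RM .
\end{equation}

\paragraph{Lower bound on $Q$.}
Integration by parts under $\mu$, applied to the field $y\mapsto b(a\nabla U(y))$, gives
\[
Q=a\,\E\Tr\big(A(aG)\nabla^2U(Y)\big).
\]
Let $H=\nabla^2U(Y)+KI_M$ and $\tilde J=\E\Tr H=\E|G|^2+KM$. Then $0\preceq H\preceq(L+K)I_M$, so $\|H\|_{\HS}^2\le(L+K)\Tr H$. By \eqref{eq:tilthyp} and the Cauchy--Schwarz inequality,
\[
\frac Qa+K\Lambda M\ge\E\Tr\big(A(aG)H\big)
\ge\lambda\tilde J-\lambda\kappa\sqrt{aQ\,(L+K)\tilde J}
\ge\frac\lambda2\Big(\tilde J-\kappa^2(L+K)\,aQ\Big).
\]
Inserting \eqref{eq:Qupper} and using $K\Lambda\le R/a$, we get
\[
\tilde J\le RM\Big(\frac{14}{a\lambda}+6\kappa^2(L+K)\,a\Big).
\]
The choice $1/a=4R+\kappa\sqrt{\lambda(L+K)}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poincare}]
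First let $\nu=p_t$. Denote by $\nu_r$ its evolution for time $r$ under the forward process, and put $v_r=\nabla\log(\nu_r/\pi_\infty)$. By \eqref{eq:tweedie} and Assumption 2.a,
\begin{equation}\label{eq:vr}
-q_tI_M\preceq\nabla v_r\preceq\beta(t+r)I_M,\qquad r\ge0 .
\end{equation}
The Fokker--Planck equation is $\partial_r\nu_r=\mathrm{div}(\nu_rv_r)$. So the flow of the globally Lipschitz field $-v_r$ carries $\nu$ to $\nu_r$. By the upper bound in \eqref{eq:vr} and Gr\"onwall's inequality, the inverse flow is $\sqrt\Lambda$-Lipschitz.

Since $\beta$ is monotone and integrable, it tends to zero. For large $r$, the measure $\nu_r$ is therefore $(1-\beta(t+r))$-strongly log-concave. As a Lipschitz image of $\nu_r$, the measure $\nu$ has all exponential moments finite, and its Poincar\'e constant is at most $\Lambda/(1-\beta(t+r))$. Let $r\to\infty$.

Now let $\nu$ be the tilt of $p_t$ by $z$. Densities relative to $\pi_\infty$ evolve by the Mehler semigroup $P_rf(x)=\E f(e^{-r}x+\sigma_rZ)$. A Gaussian shift shows that
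\[
P_r\big(e^{\langle z,\cdot\rangle}f\big)(x)=e^{e^{-r}\langle z,x\rangle+\sigma_r^2|z|^2/2}\,(P_rf)(x+e^r\sigma_r^2z).
\]
Hence $v_r(x)=e^{-r}z+u_{t+r}(x+e^r\sigma_r^2z)$. So \eqref{eq:vr} holds again, and the same argument applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mart}]
Let $f_t=p_t/\pi_\infty$. Then $f_t=P_{t-v}f_v$ and $\nabla f_t=e^{-(t-v)}P_{t-v}(f_vu_v)$. By reversibility of the Mehler semigroup,
\[
\E[u_v(X_v)\mid X_t]=\frac{P_{t-v}(f_vu_v)}{f_t}(X_t)=e^{t-v}u_t(X_t).
\]
The Markov property gives the martingale identity, and the formula for the increments follows by orthogonality. In particular, $F$ is nonincreasing.

Integration by parts gives
\[
\|u_t(X_t)\|_2^2=J(t)-2M+\E|X_t|^2\le J(t)+\E|X_0|^2 .
\]
For $t\le1$ we have $\sigma_t^2\ge(1-e^{-2})t$. Theorem \ref{thm:fisher} then yields $F(t)\le e^2\sS^2/\sigma_t\le9\sS^2t^{-1/2}$. For $t>1$, use monotonicity.

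Finally, the flow of $-u_r$ transports $p_v$ to $p_t$, so
\[
W_2(p_v,p_t)\le\int_v^te^{-r}\sqrt{F(r)}\,\rmd r .
\]
Sending the lower endpoint to $0$, or the upper endpoint to $\infty$, gives the two Wasserstein estimates.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:grid}]
Put $t_*=(2\gamma)^{1/(1-\rho)}\le1$. By Lemma \ref{lem:mart},
\[
\sum_{k:\,\tau_k\le t_*}d_k^2\le\Big(\int_0^{t_*}\sqrt{F(v)}\,\rmd v\Big)^2\le16\sS^2t_*^{3/2}.
\]
If $\tau_k>t_*$, then \eqref{eq:grid} gives $h_k\le\tau_k/2$. Hence $\tau_{k-1}\ge\tau_k/2>t_*/2$, and
\[
h_k^2\le4\gamma^2(\tau_{k-1}\wedge1)^{2\rho}
=4\gamma^2\Big((t_*/2)^{2\rho}+2\rho\int_{t_*/2}^{\tau_{k-1}\wedge1}v^{2\rho-1}\,\rmd v\Big).
\]
Also, $d_k^2\le h_k^2\big(F(\tau_{k-1})-F(\tau_k)\big)$. The increments of $F$ over the steps with $\tau_{k-1}\ge v$ sum to at most $F(v)$. Therefore
\begin{align*}
\sum_{k:\,\tau_k>t_*}d_k^2
&\le4\gamma^2\Big((t_*/2)^{2\rho}F(t_*/2)+2\rho\int_{t_*/2}^1v^{2\rho-1}F(v)\,\rmd v\Big)\\
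&\le36\gamma^2\sS^2\Big((t_*/2)^{2\rho-1/2}+2\rho\int_{t_*/2}^1v^{2\rho-3/2}\,\rmd v\Big).
\end{align*}
Up to a factor depending only on $\rho$, the last bracket is at most $t_*^{2\rho-1/2}$ if $\rho<1/4$, at most $\log(1/\gamma)$ if $\rho=1/4$, and at most $1$ if $\rho>1/4$. The claim follows because
\[
4\gamma^2t_*^{2\rho-1/2}=t_*^{3/2}=(2\gamma)^{3/(2-2\rho)},
\]
which is at most $4\gamma^2$ when $\rho\ge1/4$. For $\rho=0$, the two sums total at most $(16\cdot2^{3/2}+36)\sS^2\gamma^{3/2}\le9.5^2\,\sS^2\gamma^{3/2}$.
\end{proof}

\end{document}
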